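# The Price of a Window: Optimal Regret for Hyperparameter Controllers That Recall $s$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least regret per round of a hyperparameter controller that acts on its last $s$ actions and rewards. HyperController selects actions from such a window when the objective is modeled as a Linear Gaussian Dynamical System. Let the objective drift at rate $\alpha\to0$ on a fixed grid of $K$ configurations, with at least six values per hyperparameter. The optimal regret is of order $1/\log(1/\alpha)$ for $s=1$, and of order $\log\log(1/\alpha)/\log^2(1/\alpha)$ for every fixed $s\ge2$. For growing windows it equals $\max\{K^{-2s},\min\{4^{-s},\alpha^{2/5}\},\alpha^{1/2}\}$ up to a factor $\alpha^{o(1)}$. A window therefore matches the exponent of unlimited memory exactly when its length reaches $(\frac14-o(1))\log_2(1/\alpha)$. All of these rates can be attained with each hyperparameter selected separately. In contrast, the regret per round of HyperController with $s=1$ stays bounded away from zero.

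## I. Introduction

The best hyperparameters for a neural network change during training. Population-Based Bandits [2] models this with the time-varying Gaussian process of [3]. HyperController, by Gornet, Kantaros and Sinopoli [1], uses a Linear Gaussian Dynamical System (LGDS) and, building on [4], replaces the Kalman filter by a predictor that reads the last $s$ rounds. It also selects each hyperparameter separately, from that hyperparameter's own past values and the shared rewards. Its authors recommend $s\le3$ and report that $s=1$ works best. Their regret bound is superlinear in the horizon, so it does not reveal what either restriction costs. This paper asks for that cost.

Work on drifting rewards usually gives the learner unrestricted memory. This includes Brownian [5] and autoregressive [6] bandits, and the recent $\tilde O(\alpha^{1/4})$ bound of Mandl and Kekkonen [7] for the squared exponential kernel on a continuous domain. Kara and Yüksel [8] prove near-optimality of long windows in partially observed control under filter stability. The windows considered here are far shorter than the time a filter needs to forget.

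Bandits with a finite window go back to Robbins [9]. Hellman and Cover [10], [11] solved static testing and two-armed bandit problems for machines with finitely many states; see the survey [12]. Closest to this paper, Geiger, Eloy and Wyart [13] use the last $s$ actions as storage in a static Bernoulli problem with two hypotheses. Under a combinatorial conjecture, they obtain an error exponentially small in $2^s$. These results do not determine the regret under drift. Finite-state lower bounds also do not apply, because a window of real rewards has uncountably many states.

The contributions are as follows.

- We find the optimal regret up to constants for every fixed window (Theorem 1).
- We find the optimal exponent for all growing windows, including a range in which a longer window does not improve it (Theorem 2).
- We attain every rate with separately selected hyperparameters, without assuming that the objective is separable.
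- We prove a sensitivity bound for Markov chains with a dominated kernel (Lemmas 2 and 3). It replaces the counting of states in the lower bounds.
- We show that HyperController's linear selection rule falls short of what its window allows (Theorem 3).

Section II states the model. Section III shows how actions can store data, and Section IV gives the controllers and their regret. Section V treats HyperController, and Section VI concludes. The proofs are in the Appendix.

**Notation:** We write $\ell=\log(1/\alpha)$ and $\Lambda=\exp(\ell^{2/3})=\alpha^{-o(1)}$. Positive constants $c,C$ depend only on the parameters $d,h,\kappa$ below and may change between lines. Constants $c_s,C_s$ may also depend on $s$. The relation $x\lessapprox y$ means $x\le\Lambda^Cy$. All statements are for sufficiently small $\alpha$.

## II. Problem Formulation

There are $h$ hyperparameters with $d$ values each. The configurations form the set $\mathcal A=\{0,\dots,d-1\}^h$, of size $K=d^h$. As in [1], the objective $z_t\in\mathbb R^{\mathcal A}$ and the reward for selecting $A_t$ satisfy
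$$z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=z_t[A_t]+\eta_t .$$
The noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,1)$ are independent, with rewards scaled to unit noise variance.

**Assumption 1.** The process $z_t$ is stationary with covariance $\Sigma$. We have $\|\Gamma-I\|\le\kappa\alpha$, and the eigenvalues of $\Sigma$ and $Q/\alpha$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.** $d\ge6$.

Assumption 1 includes the model of [2], [3] on a grid with a nonsingular kernel matrix, where $\Gamma=\sqrt{1-\alpha}\,I$ and $Q=\alpha\Sigma$. Assumption 2 includes the values $d\ge10$ recommended in [1].

The gap of a configuration is $g_t(A)=\max_Bz_t[B]-z_t[A]$. The *regret rate* of a policy is
$$r=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,g_t(A_t).$$

To allow randomization, each reward arrives with an independent uniform seed $U_t\in[0,1]$. A *joint* controller with window $s$ is a fixed measurable rule
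$$A_t=F\big((A_u,X_u,U_u)_{t-s\le u<t}\big).$$
A *coordinatewise* controller has the form used in [1]:
$$A_t[i]=F_i\big((A_u[i],X_u,U_u)_{t-s\le u<t}\big),\qquad i=1,\dots,h.$$
The designer chooses the initial window. Let $r_s^{\rm J}\le r_s^{\rm C}$ be the infima of $r$ over the two classes.

Our lower bounds allow the rule to depend on $\Gamma$ and $Q$. Our controllers use only $\alpha,\kappa,d,h,s$, and Appendix A shows that they can do without the seeds.

## III. A Representation for Storing Data in the Selected Hyperparameters

As in [13], a controller can remember data by writing it into its actions. We describe what a coordinatewise controller can compute in this way.

Each seed calls a *restart* with probability $1/T$ and independently names a uniform *challenger* $B\in\mathcal A$. A restart begins a new *epoch* in the next round. During an epoch, a program compares $B$ with the current *incumbent* $A$. When it halts, it keeps $A$ or replaces it by $B$, and the incumbent is played until the next restart. An interrupted program keeps $A$.

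In a program, coordinate $i$ holds $A[i]$, $B[i]$, a *control word* of $O(\log\ell)$ bits, and a *register* of $s'$ base-$q$ digits, initially zero. The control word divides the register into at most two counters. In one step, each coordinate reads its data and the rewards and seeds of the preceding step. It then halts, or does the following:

1. It plays its entries of two *probe* configurations.
2. It rewrites the control word.
3. It keeps, clears, increments or decrements each counter, as the new control word directs.

The control word and the halting decision must agree across coordinates.

**Lemma 1.** Let $\ell^{2/3}\le s\le\ell$. A coordinatewise controller with window $s$ can run a program using at most $s$ rounds per step, with $q^{s'}\ge q^s/\Lambda$, in either of two codes.

- *Wide code:* $q=d$, for any program.
- *Narrow code:* $q=2$, provided that all registers agree and the probes are always $A,B$. Only $A$ and $B$ are then played during the epoch.

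## IV. Algorithms for Controlling Hyperparameters with a Finite Window

### A. Fixed Windows

For $s=1$, repeat the last configuration unless its reward was at most $-2M$, and in that case draw a uniform configuration. Waiting for an extreme observation is a classical device [10].

For $s=2$, Algorithm 1 waits for $L$ low rewards in succession, where $L$ is much larger than the window. It cannot store a count. Instead, it abandons an attempt unless the random labels it observes happen to count upward by themselves.

**Algorithm 1.**

`Input`: $M$, $L$, $\gamma$.

`Initialization`: Start from a constant configuration. Each seed supplies a uniform label in $\{1,\dots,2L+1\}$, a launch flag that has probability $\gamma$ and implies label 1, and an independent uniform jump in $\{0,-2,-3\}^h$. The labels *advance* if the label of $U_{t-1}$ is one more than that of $U_{t-2}$.

`Interaction`: Coordinate $i$ computes its last move $A_{t-1}[i]-A_{t-2}[i]$ and moves as follows, modulo $d$.

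| Last move | Next move |
|---|---|
| $+1$ | $-1$ if the labels advance, and $+2$ otherwise. |
| $+2$ | $-3$. |
| $-1$ | $0$, unless the labels advance and $X_{t-1}\le-2M$. In that case, make the jump if the label is $2L+1$, and move $+1$ otherwise. |
| Any other (*idle*) | $+1$ if $U_{t-1}$ has the launch flag, and $0$ otherwise. |

**Theorem 1.** For $s=1$,
$$\frac c{\log(1/\alpha)}\le r_1^{\rm J}\le r_1^{\rm C}\le\frac C{\log(1/\alpha)}.$$
For every fixed $s\ge2$,
$$c_s\frac{\log\log(1/\alpha)}{\log^2(1/\alpha)}\le r_s^{\rm J}\le r_s^{\rm C}\le C\frac{\log\log(1/\alpha)}{\log^2(1/\alpha)}.$$

The second round of recall nearly squares the regret rate. Any fixed number of further rounds changes only the constant.

### B. Growing Windows

Longer windows use a sequential sign test. Its clock is a Morris counter [14], which fits in the control word.

**Test$(A,B,\theta)$.** Set $S=J=0$ and repeat the following comparison.

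1. Probe $A$ and then $B$. Add to $S$ the sign of the second reward minus the first.
2. Increase $J$ by one with probability $2^{-J}$.
3. If $|S|\ge\lceil\Lambda2^{J/2}\rceil$, stop and name the favored probe the winner. Otherwise, if $2^J\ge\theta^{-2}$, stop without a winner.

For $\theta\le1$, the counter $S$ takes at most $5\Lambda/\theta$ values.

**Algorithm 2.**

`Input`: one of the two codes.

`Initialization`: Start from a constant configuration, with no restart in the window. Set
$$\begin{aligned}
\text{narrow code:}\quad&\Delta=\max\{\Lambda^32^{-s},\alpha^{1/4}\},&&T=\lceil\Lambda^9\Delta^{-2}\rceil,\\
\text{wide code:}\quad&\Delta=\max\{\Lambda^{6h+2}K^{-s},\alpha^{1/5}\},&&T=\lceil\Lambda^9\Delta^{-3}\rceil.
\end{aligned}$$

`Interaction`: In each epoch, replace $A$ exactly when $B$ wins the *main test*. In the narrow code, the main test is Test$(A,B,\Delta)$. In the wide code with $h=1$, run the same test unless $A=B$. In the wide code with $h\ge2$, use three stages.

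- `Search`: For $j=0,1,\dots$, halt if $2^{jh}\Delta>1$. Otherwise, test every pair of configurations that differ in one coordinate, with $\theta=2^{-j}$. Stop at the first $j$ for which every direction $i$ has a pair with a winner. Record one such pair, and its winner, for each direction.
- `Announce`: Coordinate $i$ can now send a bit by choosing the order of its pair in a test with $\theta=2^{-j}/(4\Lambda^3)$. The other coordinates play the same entries in either order and see which probe wins. Each coordinate announces whether $A[i]=B[i]$, and the program halts if $A=B$.
- `Compare`: Run the main test, Test$(A,B,2^{jh}\Delta)$, with $S$ stored modulo $m^h$. Here $m$ is the range of a second counter, in which coordinate $i$ holds the $i$th base-$m$ digit of $S$. Before an update, each coordinate announces whether its digit is $0$ and whether it is $m-1$, which determines all carries. After the update, it announces whether its digit matches that of each stopping boundary.

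Communication through actions is familiar from multiplayer bandits [15]. Here it pools the windows of the $h$ hyperparameters.

**Theorem 2.** Let
$$\Psi_s=\max\big\{K^{-2s},\ \min\{4^{-s},\alpha^{2/5}\},\ \alpha^{1/2}\big\}.$$
Uniformly over $s\ge1$,
$$c\,\ell^{-8}\,\Psi_s\le r_s^{\rm J}\le r_s^{\rm C}\le\Lambda^C\Psi_s .$$
Every policy, whatever its memory, has $r\ge c\sqrt\alpha$.

Theorem 2 describes four regimes.

| Window length | Optimal rate, up to $\alpha^{o(1)}$ |
|---|---|
| $s\le\frac15\log_K(1/\alpha)$ | $K^{-2s}$ |
| $\frac15\log_K(1/\alpha)\le s\le\frac15\log_2(1/\alpha)$ | $\alpha^{2/5}$ |
| $\frac15\log_2(1/\alpha)\le s\le\frac14\log_2(1/\alpha)$ | $4^{-s}$ |
| $s\ge\frac14\log_2(1/\alpha)$ | $\alpha^{1/2}$ |

The plateau appears because storing data costs reward. Using all $K$ configurations as letters gives the most storage, but it requires playing poor configurations. Below $\alpha^{2/5}$, the controller can afford to write only with the two leading candidates. This is why the final threshold depends on neither $d$ nor $h$.

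## V. Comparison with HyperController

HyperController selects
$$A_t[i]\in\arg\max_a\ G_a(\mathbf c_i)^\top\Xi_t,\qquad\Xi_t=(X_{t-s},\dots,X_{t-1})^\top,\tag{1}$$
where $\mathbf c_i$ lists the last $s$ values of coordinate $i$. It learns $G_a(\mathbf c_i)$ by ridge regression of $X_u$ on $\Xi_u$, over the earlier rounds in which $a$ followed $\mathbf c_i$.

**Theorem 3.**

(a) HyperController with $s=1$ has $r\ge c$.

(b) For every $s$, rule (1) with any fixed vectors $G_a(\mathbf c_i)$ and a fixed tie-breaking order has $r\ge c/s$.

With fixed vectors, rule (1) thus needs a window of length at least $\alpha^{-1/2+o(1)}$ to reach the optimal exponent. Algorithm 2 reaches it with a logarithmic window. Vectors that are still being learned are additional memory, and we analyze that case only for $s=1$.

## VI. Conclusion

We determined how the optimal regret of a slowly drifting LGDS bandit depends on the length of the controller's window. A fixed window forces a logarithmic rate, while a window of about $\frac14\log_2(1/\alpha)$ rounds recovers the optimal exponent. Selecting the hyperparameters separately changes none of these rates.

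The results are asymptotic in $\alpha$, and their constants depend on the grid. The controllers establish what is attainable and are not proposed as practical tuners. It remains open to remove the factor $\alpha^{o(1)}$ from Theorem 2 and to let $h$ grow with $1/\alpha$.

## Appendix

### A. Preliminaries

For $A\ne B$, the difference $z_t[A]-z_t[B]$ has a density bounded by $C$. Every nonzero gap is the absolute value of such a difference. Summing the increments of the LGDS gives
$$\mathbb E\|z_{t+u}-z_t\|^2\le C\alpha u\qquad(0\le u\le1/\alpha).\tag{2}$$

To remove the seeds, write $X_t=\alpha^4(k+u)$ with $k$ an integer and $u\in[0,1)$. Split the binary digits of $u$ alternately into two numbers $u',u''$. Give the controller the reward $\alpha^4(k+u')$ and the seed $u''$.

A unit Gaussian density is within $C\alpha^4$ in $L^1$ of its averages over cells of length $\alpha^4$. This pair is therefore within $C\alpha^4$ in total variation of a reward and an independent seed. Each upper bound below is proved on an interval of at most $1/\alpha$ rounds, from any reachable window. By Cauchy–Schwarz, the substitution changes it by $O(\alpha^{3/2})$.

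### B. Sensitivity of a Window Controller

Fix a joint controller with $s\le\ell$, a time $t_0$, the window $y_0$ preceding $t_0$, and the path of the LGDS. Write $z=z_{t_0}$. Let $1/\epsilon$ be an integer with $T=s/\epsilon\le1/\alpha$, and suppose that
$$\|z_{t_0+u}-z\|\le\delta\qquad(0\le u<100T).\tag{3}$$
Only these rounds will matter, so we set $z_{t_0+u}=z$ for larger $u$.

Let $Y_k$ be the window after $k$ blocks of $s$ rounds. It is a Markov chain with kernels $P_k$. Let $P$ be the *frozen* kernel, obtained when the objective stays at $z$.

Describe a block by its configurations $a_j$, its seeds, and its residuals $x_j=X_j-z[a_j]$. Under $P(y,\cdot)$, the residuals are independent standard normals and the seeds are independent uniforms. Together with $y$, they determine the configurations. Therefore
$$P(y,\cdot)\le\mu\quad\text{for every }y,\tag{4}$$
where $\mu$ is the product of these two laws and counting measure on $\mathcal A^s$. The mass of $\mu$ is $K^s$.

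Let $f$ map windows to $[0,1]$, and let $\tau$ be independent of the chain, with $\mathbb P(\tau=k)=\epsilon(1-\epsilon)^k$. Define
$$V=\sum_{k\ge0}\epsilon(1-\epsilon)^kP^kf=\epsilon f+(1-\epsilon)PV .$$
For a window $y$, draw $Y'\sim P(y,\cdot)$ with residuals $x$, and set
$$v=V(y),\qquad D=V(Y')-v,\qquad W=(1+\|x\|_1)\mathbf 1\{\|x\|_\infty\le4\sqrt\ell\}.$$
Then $|\mathbb ED|\le\epsilon$ and $W\le\bar W:=1+4s\sqrt\ell$. For an integrable $\rho\ge0$ on $[0,1]$, put
$$\mathcal S(y)=\mathbb E\big[|D|W\big],\qquad\mathcal B_\rho(y)=\mathbb E\int_0^{|D|}(|D|-u)\,\rho(v+u\operatorname{sgn}D)\,du .$$
Call a number $b\ge\bar W$ and a function $\zeta\ge0$ *admissible* if some $\rho$ with $\int\rho\le b$ satisfies
$$\mathcal S\le\mathcal B_\rho+b\epsilon+\zeta\quad\text{at every window.}$$

**Lemma 2.** If $(b,\zeta)$ is admissible and $b\delta\le1/400$, then
$$|\mathbb Ef(Y_\tau)-V(y_0)|\le0.05+4\delta\sum_{k<100/\epsilon}\mathbb E\zeta(Y_k).$$

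*Proof.* The density of $P_k(y,\cdot)$ with respect to $P(y,\cdot)$ is $\exp\sum_j(\theta_jx_j-\theta_j^2/2)$, where $|\theta_j|\le\delta$. On $\{\|x\|_\infty\le4\sqrt\ell\}$, its logarithm is at most $\delta W\le1$ in absolute value. The density thus differs from one by at most $2\delta W$ there. The probabilities of the complement under the two kernels sum to at most $4s\alpha^4\le\alpha\epsilon$. Hence, for Lipschitz $\varphi$ on $[0,1]$,
$$|(P_k-P)(\varphi\circ V)|\le\operatorname{Lip}(\varphi)\,(2\delta\mathcal S+\alpha\epsilon).\tag{5}$$

Take $\varphi''=\rho$ with $\varphi'(0)=0$, so that $\operatorname{Lip}(\varphi)\le b$, and let $\phi=\varphi\circ V$. Taylor's formula gives
$$P\phi-\phi=\mathcal B_\rho+\varphi'(v)\,\mathbb ED\ge\mathcal B_\rho-b\epsilon .$$
By admissibility and (5),
$$P_k\phi-\phi\ge\mathcal S/2-\zeta-3b\epsilon .$$

Write $\langle G_k\rangle=\sum_{k<100/\epsilon}(1-\epsilon)^{k+1}\mathbb EG_k(Y_k)$. Then $\langle1\rangle\le1/\epsilon$, and
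$$\langle P_k\phi-\phi\rangle=\mathbb E\phi(Y_{\min(\tau,100/\epsilon)})-\phi(y_0)\le b .$$
It follows that $\langle\mathcal S\rangle\le8b+2\langle\zeta\rangle$.

Substituting $\epsilon f=V-(1-\epsilon)PV$ and telescoping gives the usual performance difference identity [16]:
$$\mathbb Ef(Y_\tau)-V(y_0)=\langle(P_k-P)V\rangle .$$
By (5), its absolute value is at most $16b\delta+4\delta\langle\zeta\rangle+\alpha$. ∎

**Lemma 3.** The following pairs are admissible.

(a) For $s=1$: $b=C\sqrt\ell$ and $\zeta=0$.

(b) For every $s\le\ell$: $b=CK^s\ell^{5/2}$ and $\zeta=0$.

(c) For fixed $s$: $b=C_s\ell/\sqrt{\log\ell}$ and $\zeta=0$.

(d) Fix two configurations, and let $p(y)$ be the probability under $P(y,\cdot)$ of playing a third. For every $\lambda>0$:
$$b=C2^s\ell^{5/2}+\lambda,\qquad\zeta=\frac{\bar W^2}{2\lambda}\mathbf 1\{p>1/4\}.$$

*Proof.* Write $m=\mathbb E|D|$ and $\bar m=m+\epsilon$. Note that $\mathcal S\le\bar Wm$.

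(a) The number $PV(y)$ depends on $y$ only through the next configuration, so it takes at most $K$ values. The point $v$ is within $\epsilon$ of one of them. Let $\rho=1/\epsilon$ within $2\epsilon$ of these values and $\rho=0$ elsewhere. Then $\int\rho\le4K$ and $\mathcal B_\rho\ge m-\epsilon$. Multiply $\rho$ by $\bar W$.

(b) Let $\nu$ be the image of $\mu$ under $V$. Let $\mathcal Q_\theta$ consist of $0$, $1$, and the points at which the distribution function of $\nu$ first reaches a multiple of $\theta$. This set has at most $K^s/\theta+2$ points. By (4), $V(Y')$ lies in any given interval avoiding $\mathcal Q_\theta$ with probability at most $\theta$. Applying this to the largest such interval centered at $v$ gives
$$\operatorname{dist}(v,\mathcal Q_{1/2})\le2m.\tag{6}$$

Set $\rho_1(u)=\sum_{q\in\mathcal Q_{1/2}}(|u-q|+\epsilon)^{-1}$, whose integral is at most $CK^s\ell$. By (6), $\rho_1(v\pm u)\ge1/(2\bar m+u)$. Integrating over $0\le u\le|D|/2$ gives
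$$2\mathcal B_{\rho_1}\ge H:=\mathbb E\Big[|D|\log\Big(1+\frac{|D|}{4\bar m}\Big)\Big].\tag{7}$$
If $m\ge\epsilon$, Jensen's inequality gives $H\ge m\log(9/8)$. In all cases, therefore,
$$\bar m\le C(H+\epsilon).\tag{8}$$
Now take $\rho=C\bar W\rho_1$ and use $\bar W\le5\ell^{3/2}$.

(c) Put $N=\ell^{1/4}$. On each interval between consecutive points of $\mathcal Q_{1/(5N)}$, let $\rho_2$ be the reciprocal of that interval's length. Then $\int\rho_2\le C_sN$. We claim that
$$m\le C\big(H/\log\ell+N\mathcal B_{\rho_2}+\epsilon\big).\tag{9}$$

We may assume $m\ge10\epsilon$. If $\mathbb E[|D|;|D|>Nm]\ge m/10$, then $H\ge(m/10)\log(1+N/5)$, which proves (9).

Otherwise, since $\mathbb E\max(D,0)\ge(m-\epsilon)/2\ge0.45m$, we have
$$\mathbb E[D;\ m/10\le D\le Nm]\ge m/4 .$$
The interval $[v+m/10,v+Nm]$ therefore has probability at least $1/(4N)$, so it contains a point of $\mathcal Q_{1/(5N)}$. The same holds to the left of $v$. Thus $\rho_2\ge1/(2Nm)$ almost everywhere within $m/10$ of $v$, and
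$$\mathcal B_{\rho_2}\ge\frac1{2Nm}\int_0^{m/10}(m-u)\,du\ge\frac m{25N}.$$
This proves (9).

Next apply $ab\le a\log(1+a)+e^b$, valid for $a,b\ge0$, to the numbers $|D|/(4\bar m)$ and $c_sW^2$. For small $c_s$ we have $\mathbb Ee^{c_sW^2}\le C_s$, so (8) gives
$$\mathbb E[|D|W^2]\le C_s(H+\epsilon).$$
With $M=\sqrt{\log\ell}$ and $W\le M+W^2/M$, inequalities (7) and (9) yield
$$\mathcal S\le C_s\big(\mathcal B_{\rho_1}/M+MN\mathcal B_{\rho_2}+M\epsilon\big).$$
The function $\rho=C_s(\rho_1/M+MN\rho_2)$ has integral at most $C_s\ell/M$, as required.

(d) Restrict $\mu$ to blocks that use only the two given configurations. The restricted measure has mass $2^s$. Define $\rho_1$ using its set $\mathcal Q_{1/4}$.

If $p(y)\le1/4$, an interval avoiding this set has probability at most $1/2$. Then (6)–(8) hold with this set, and $\mathcal S\le C\bar W(\mathcal B_{\rho_1}+\epsilon)$. If $p(y)>1/4$, use
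$$\mathcal S\le\bar W\,\mathbb E|D|\le\frac\lambda2\mathbb ED^2+\frac{\bar W^2}{2\lambda}.$$
The constant function $\lambda$ has $\mathcal B_\lambda=\lambda\mathbb ED^2/2$. Hence $\rho=C\bar W\rho_1+\lambda$ covers both cases. ∎

### C. Proof of the Lower Bounds in Theorems 1 and 2

As is usual for drifting bandits [5], we count the regret incurred near ties. Let $\alpha^{1/3}\le\Delta\le C/\sqrt\ell$ and $1/\epsilon=\lceil\Delta^2/(s\alpha)\rceil$, so that $T\sim\Delta^2/\alpha$.

Fix distinct configurations $A^+,A^-$. With probability at least $c\Delta$, the state $z=z_{t_0}$ has norm at most $C$, satisfies $|z[A^+]-z[A^-]|\le\Delta$, and has every other entry at most $z[A^+]-1$. Condition on such a $z$ and on the past.

**Two families of paths.** We construct path events $\mathcal E_+$ and $\mathcal E_-$, each of conditional probability at least $c$, with the following properties for $u<100T$:

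- Condition (3) holds with $\delta=C_0\Delta$.
- Every third configuration has gap at least $1/2$.
- On $\mathcal E_\pm$, the configuration $A^\pm$ leads by at least $\Delta$ whenever $u\ge T/100$.

Let $w_u=\sum_{j<u}\xi_{t_0+j}$. By Doob's inequality, $\max_{u\le100T}\|w_u\|\le C_1\Delta$ with probability at least $1/2$. This is a symmetric set of noise sequences. Shift every increment by $\pm C_2(\Delta/T)\mathbf e_{A^+}$, and let $\mathcal E_\pm$ be the shifted set.

The shift has squared Mahalanobis norm at most $C\Delta^2/(\alpha T)\le C$. A Gaussian change of measure and Jensen's inequality give $\mathbb P(\mathcal E_\pm)\ge e^{-C}/2$. On either event, induction on $u$ gives
$$\|z_{t_0+u}-z-w_u\|\le100T\kappa\alpha(\|z\|+1)\le C\Delta^2 .$$
The three properties follow with $C_2=100(2C_1+3)$ and a suitable constant $C_0$.

**From sensitivity to regret.** Let $f$ be the fraction of a window's rounds that play $A^+$. Choose $\mathcal E_+$ if $V(y_0)\le1/2$, and $\mathcal E_-$ otherwise. Suppose that a path in the chosen event satisfies
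$$|\mathbb Ef(Y_\tau)-V(y_0)|\le0.1.\tag{10}$$

The quantity $\mathbb Ef(Y_\tau)$ is a weighted average of the probabilities of playing $A^+$. Each round has weight at most $1/T$, and the rounds outside $T/100\le u<100T$ have total weight at most $0.02$. In expectation, at least $0.38T$ rounds therefore incur a gap of at least $\Delta$.

If (10) holds for all such paths, the unconditional regret over the $100T$ rounds is at least $c\Delta\cdot\Delta T$. Since $t_0$ is arbitrary, $r\ge c\Delta^2$.

**Arbitrary policies.** Use blocks of one round, and interpret $V(y_0)$ as the frozen expectation of $f(Y_\tau)$ given the entire past. The true and frozen laws have relative entropy at most $50T\delta^2\le C\Delta^4/\alpha$. For $\Delta=c\alpha^{1/4}$, Pinsker's inequality gives (10), so $r\ge c\sqrt\alpha$. This also covers $s>\ell$, and every choice of $\Delta$ below that is smaller than $\alpha^{1/3}$.

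**Window controllers.** For each of Lemma 3(a)–(c), choose $\Delta=1/(400C_0b)$. Lemma 2 gives (10), and so $r\ge c/b^2$. This proves both lower bounds in Theorem 1, as well as $r_s^{\rm J}\ge cK^{-2s}\ell^{-5}$.

Finally, apply Lemma 3(d) to $A^+,A^-$ with
$$\lambda=\frac1{800\delta},\qquad\Delta=\min\{c\,2^{-s}\ell^{-5/2},\alpha^{1/5}\}.$$
Then $b\delta\le1/400$. If (10) fails on a path, Lemma 2 gives
$$\sum_{k<100/\epsilon}\mathbb P\big(p(Y_k)>1/4\big)\ge\frac c{\Delta^2\bar W^2}.$$
By the density bound in the proof of Lemma 2, the block following such a window plays a third configuration with probability at least $1/8$. Since $\Delta^3T\le C$ and $\bar W^2\le C\ell^3$, the regret on this path is at least
$$c/(\Delta^2\ell^3)\ge c\Delta T/\ell^3 .$$
The last quantity also bounds the regret from below when (10) holds. Therefore
$$r\ge c\Delta^2/\ell^3\ge c\,\ell^{-8}\min\{4^{-s},\alpha^{2/5}\}.\qquad∎$$

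### D. Proof of the Upper Bounds in Theorem 1

In Algorithm 1, take
$$M=C_1\sqrt{\log\ell},\qquad L=\lfloor c_1\ell/\log\ell\rfloor,\qquad\gamma=\ell^{-5},$$
choosing $C_1$ large and then $c_1$ small.

Since $d\ge6$, the moves $1,2,-1$ are distinct modulo $d$ and differ from $0,-2,-3$. All coordinates therefore use the same row of the table. An attempt launched from $A$ has at most $2L+1$ non-idle rounds. It ends idle at $A$, or succeeds and makes a jump.

**Freezing.** Consider $n=\lceil\alpha^{-1/4}\rceil$ rounds from $t_0$, and write $z=z_{t_0}$ and $g=g_{t_0}$. By (2) and Pinsker's inequality, freezing the reward means at $z$ changes the law of these rounds by at most $C\alpha^{1/4}$ in total variation. Replacing $g_t$ by $g$ changes each expected gap by at most $C\sqrt{\alpha n}$. The event $\|z\|>M$ contributes at most $Ce^{-cM^2}\le\ell^{-3}$ per round. It suffices to analyze a frozen $z$ with $\|z\|\le M$.

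Let $\bar\Phi$ be the standard normal upper tail. An attempt from $A$ succeeds with probability
$$p_A=(2L+1)^{-2L}\,\bar\Phi(2M+z[A])^L.$$
Our choice of $c_1$ ensures $\gamma p_A\ge\alpha^{1/8}$. Since $\bar\Phi(x+u)\le e^{-xu}\bar\Phi(x)$ for $x,u\ge0$, a best configuration $A^*$ satisfies $p_{A^*}/p_A\le e^{-LMg(A)}$.

**Counting jumps.** Let $N_A$ be the expected number of idle rounds at $A$. Then $D_A=\gamma p_AN_A$ is the expected number of successful attempts launched from $A$. Every successful attempt except the last is followed by one launched from its destination. Hence $3^{-h}D_A\le D_B+1$ whenever $B-A$ is a possible jump.

The jumps generate $\mathbb Z_d^h$, so $D_A\le C(D_{A^*}+1)$. Thus
$$N_A/n\le Ce^{-LMg(A)}+C\alpha^{1/8}.$$
Non-idle rounds add at most $CML\gamma\le\ell^{-3}$ to the average regret. Averaging over $z$ and using the bounded densities of differences gives
$$r\le C\int_0^\infty ue^{-LMu}\,du+C\ell^{-3}\le\frac{C\log\ell}{\ell^2}.$$

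For $s=1$, the same argument applies with $L=\gamma=1$, $M=c_1\sqrt\ell$, and $p_A=\bar\Phi(2M+z[A])$. Every round is now idle, and the jumps are uniform. The result is $r\le C/\ell$. ∎

### E. Proof for Lemma 1

In the wide code, each coordinate plays a digit as that hyperparameter value. In the narrow code, the digits $0$ and $1$ are played as $A[i]$ and $B[i]$.

**Frames.** Let $w=\lceil\sqrt s\rceil$. An epoch plays $A$ once and then writes one *frame* per step. A frame starts with the marker $0^{w+2}1$. It continues with groups, each consisting of $w$ free digits followed by $01$. Choose the largest frame length $p\le s-3w$.

The first group holds the two probes and the control word, and in the wide code also $A[i]$ and $B[i]$. These fit because $w\ge\ell^{1/3}$. The other groups hold the register, with each counter written from its lowest digit. Thus $s'\ge s-C\sqrt s$, and $q^{s'}\ge q^s/\Lambda$.

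**Locating the current position.** If the seed that started the epoch is in the window, the coordinate sees its entire history in that epoch. Otherwise, the window lies inside the epoch. Runs of equal values within the groups have length at most $w+1$, so there are two cases.

- The last $w+3$ values are equal. Then the program has halted, or the code is narrow and $A[i]=B[i]$. Repeating the last value is correct in both situations.
- Otherwise, the last run of at least $w+2$ equal values followed by a different value identifies the latest complete marker. That marker began at most $p+w+2$ rounds ago, so it is visible. It determines the position and, in the narrow code, both letters.

**Writing a frame.** During the first $2w+5$ rounds after a frame ends, that frame and its rewards and seeds remain in the window. Throughout these rounds, the coordinate can recompute whether the program halted. It plays the incumbent's entry if so, and otherwise writes the next marker and first group.

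For each later digit, the old digit is visible $p$ rounds back, and the new control word specifies the operation. An increment changes a digit exactly when all lower digits of its counter have just been written as $0$. A decrement changes it exactly when they have been written as $q-1$. Both conditions can be read from the window.

The same parsing gives each coordinate its entry of the incumbent at any restart. It can therefore begin the next epoch correctly. ∎

### F. Proof of the Upper Bound in Theorem 2

For $s<\ell^{2/3}$ the claim follows from $r\le C$, and for $s>\ell$ it follows by monotonicity. For the remaining $s$, we show that each code gives $r\lessapprox\Delta^2$. This suffices because
$$\min\big\{\max(4^{-s},\alpha^{1/2}),\ \max(K^{-2s},\alpha^{2/5})\big\}=\Psi_s .$$
We may assume $\Delta\le\Lambda^{-20}$, since the claim is otherwise trivial.

**Storage.** In the narrow code, and in the wide code with $h=1$, we have $q^{s'}\ge5\Lambda/\Delta$.

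In the wide code with $h\ge2$, searches and announcements use a first counter that is identical at all coordinates. A range of at most $\Lambda^52^j$ suffices for it. The remaining digits form the second counter, whose range satisfies
$$m\ge d^s2^{-j}\Lambda^{-6},\qquad m^h\ge\frac{\Lambda^2}{2^{jh}\Delta}.$$
This holds the main test's counter. Its boundary is a nondecreasing integer and $S$ moves by one, so the equality checks detect the first crossing. All other data fit in the control word. That word depends only on the first counter, the rewards and the seeds, so its copies agree and Lemma 1 applies.

Fix a large time $t$, let $I$ be the last $\lceil\ell^2T\rceil\le1/\alpha$ rounds up to $t$, and write $z=z_t$. Call an event *negligible* if its probability is $O(\alpha^k)$ for every $k$. By (2), outside a negligible event,
$$\|z\|\le\ell,\qquad\max_{u\in I}\|z_u-z\|\le\omega:=\ell^2\sqrt{\alpha T}\le\Lambda^5\Delta .$$

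**Lemma 4.** Outside a negligible event, every test started in $I$ has the following properties, where $g$ is the absolute difference of its two probes under $z$.

(a) It makes at most $2\Lambda/\theta^2$ comparisons, and at most $2\Lambda^4/g^2$ if $g\ge4\omega$.

(b) If it names a winner, the winner's value minus the loser's is at least $\theta/2-2\omega$.

(c) If $g\ge\max(4\omega,\Lambda^3\theta)$ and it is not interrupted, it names a winner.

*Proof.* We first show that $n/\Lambda\le2^{J_n}\le n\Lambda$ for all $1\le n\le1/\alpha$, outside a negligible event. Failure of the lower bound requires at least $n/(2\ell)$ steps at some level $j$ with $2^j<n/\Lambda$. This has probability at most $2\ell\exp(1-\Lambda/(2\ell))$.

For the upper bound, level $\lceil\log_2n\rceil+i$ is left within $n$ steps with probability at most $2^{-i}$, independently over $i$. Failure thus has probability at most $2^{-k(k-1)/2}$, where $k=\lfloor\log_2\Lambda\rfloor-1$. Both bounds are negligible.

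Given the path and the past, each sign has mean $\psi(x)=1-2\bar\Phi(x/\sqrt2)$, where $x$ is within $2\omega$ of the probes' difference under $z$. For $x\ge0$, we have $c\min(x,1)\le\psi(x)\le x$. By Azuma's inequality, $S_n$ is within $\ell\sqrt n$ of the sum of these means, outside a negligible event. Take a union bound over all tests and all $n$.

The stopping rule gives $2^{J_n}\le2/\theta^2$, and hence $n\le2\Lambda/\theta^2$. The boundary lies between $\sqrt{\Lambda n}$ and $2\Lambda^{3/2}\sqrt n$. When a winner is named, some mean therefore favors it by at least $(\sqrt\Lambda-\ell)/\sqrt n\ge\theta/2$. This proves (b).

If $g\ge4\omega$, then $|S_n|\ge cng/\ell-\ell\sqrt n$. This exceeds the boundary once $n\ge\Lambda^4/g^2$, which completes (a). A test cannot stop without a winner before $n=1/(\Lambda\theta^2)$, which gives (c). ∎

For the distributed main test, the lemma presumes that announcements are decoded correctly. We verify this next, using the lemma only for searches and announcements.

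**Communication.** In the wide code with $h\ge2$, define
$$\chi=\min\Big\{1,\ \min_i\ \max_{A,B\text{ differ only at }i}|z[A]-z[B]|\Big\}.$$
Set $\chi=1$ in the other cases.

Every level searched has $2^{-j}\ge\sqrt\Delta\ge16\omega$. By Lemma 4(b), each recorded winner leads its pair by at least $2^{-j}/4$. By (b) and (c), all announcements are then decoded correctly.

If the search reaches $j\ge1$, level $j-1$ has failed, so (c) gives $2^j\chi\le2\Lambda^3$. This also holds for $j=0$. The main test therefore has $\theta\lessapprox\Delta\chi^{-h}$. If the search halts the program, then $1\lessapprox\Delta\chi^{-h}$.

For $A\ne B$ and $x>0$, we also have
$$\mathbb P\big(\chi\le x\ \big|\ z[A]-z[B]\big)\le Cx^{2h+1}.\tag{11}$$
Indeed, each direction has $(d-1)d^{h-1}\ge2h+2$ linearly independent differences. Some $2h+1$ of them remain linearly independent together with $z[A]-z[B]$. Their conditional Gaussian density is bounded, and a union bound over directions gives (11).

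**The incumbent.** By Lemma 4(a), an uninterrupted program lasts at most $Cs\Lambda^8\Delta^{-2}\le T$ rounds. In the wide code, this uses $4^j\theta^{-2}\le\Delta^{-2}$ for the main test.

Outside a negligible event, $I$ contains at most $\ell^3$ restarts, and every configuration is the challenger of a program completed within $I$. To see the latter, cut $I$ into pieces of length $3T$. Independently, each piece has probability at least $c$ of containing exactly one restart, in its first third, with a prescribed challenger.

Consider a completed challenge by the best configuration under $z$. By Lemma 4(b) and (c), it leaves an incumbent with gap $\lessapprox\Delta\chi^{-h}$. If the search halted the program, this bound holds because $\|z\|\le\ell$. Each later epoch loses at most $2\omega$. The incumbent at time $t$ therefore has gap at most $\Delta'\chi^{-h}$, where $\Delta'=\Lambda^C\Delta$.

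By (11), playing configurations with gap at most $2\Delta'\chi^{-h}$ contributes at most
$$C\int_0^\infty u\min\{1,(\Delta'/u)^{2+1/h}\}\,du\le C\Delta'^2$$
to $\mathbb Eg_t(A_t)$.

**The cost of running programs.** The age of the current epoch is independent of $z$, and it is at most $n$ rounds with probability at most $n/T$.

In the narrow code, it remains to consider playing a challenger with gap $g>2\Delta'$. This challenger trails the incumbent by at least $g/2$, so Lemma 4(a) shows that the age is $\lessapprox g^{-2}$. The contribution is
$$\lessapprox\frac1T\sum_B\mathbb E\big[g_t(B)^{-1};\,g_t(B)\ge\Delta\big]\le\frac{C\ell}T\le\Delta^2 .$$

In the wide code, the main test runs only when $A\ne B$. By Lemma 4(a), the age of a running program is
$$\lessapprox\chi^{-2}\sum_{A\ne B}\max\{\Delta,|z[A]-z[B]|\}^{-2}.$$
By (11) and the bounded densities, this expression has expectation at most $C/\Delta$. Each round costs at most $2\ell$, so the contribution is $\lessapprox1/(\Delta T)\le\Delta^2$.

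Negligible events contribute $O(\alpha)$ by Cauchy–Schwarz. Thus $r\lessapprox\Delta^2$ for both codes. ∎

### G. Proof of Theorem 3

(a) Fix $A$, let $a=A[1]$, and choose $a'\ne a$. With probability at least $c$, the objective has norm at most $C$ and $A$ leads by $1/2$ in rounds $t,t+1,t+2$. Let $\gamma$ be the first coordinate's estimate $G_{a'}(a)$ before round $t$.

Suppose that $A$ is played in all three rounds, so that $\gamma$ is not updated. Let $V_u>0$ be the regularized sum of squares in the regression for $G_a(a)$ before round $u$, and put $W_u=V_u(G_a(a)-\gamma)$. The selection and update rules give
$$W_{t+1}X_t\ge0,\qquad W_{t+2}X_{t+1}\ge0,\qquad W_{t+2}=W_{t+1}+X_t(X_{t+1}-\gamma X_t).$$

If $\gamma\ge-1$, these relations are inconsistent when $-1<X_t<0$ and $X_{t+1}>1$. If $\gamma<-1$, they are inconsistent when $X_t>1$ and $-1<X_{t+1}<0$. Given the path and the past, the noise puts the two rewards of $A$ in the relevant region with probability at least $c$. Every three rounds therefore incur expected regret at least $c$.

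(b) For $s>\alpha^{-1/2}$, use $r\ge c\sqrt\alpha$. Assume $s\le\alpha^{-1/2}$.

First suppose that some value $a$ of coordinate 1 is not always repeated in the context $(a,\dots,a)$. Then there is a unit vector $v$ such that $a$ is not repeated when $v^\top\Xi_t<0$. We take a normalized nonzero difference $G_a-G_{a'}$ if one exists. If none exists, $a$ is never repeated in this context, and any $v$ works.

Fix $A$ with $A[1]=a$. With probability at least $c$, this configuration leads by $1$ at time $t$ and $z_t[A]\,v^\top\mathbf 1\le0$. By (2), Markov's inequality and Gaussian tail bounds, we may also require
$$\sum_{u\le s}\|z_{t+u}-z_t\|^2\le C,\qquad\max_{u\le s}\|z_{t+u}-z_t\|\le1/4,$$
while keeping probability at least $c$.

If $A$ is played in rounds $t,\dots,t+s-1$, then
$$v^\top\Xi_{t+s}\le C+v^\top(\eta_t,\dots,\eta_{t+s-1})^\top .$$
The right side is negative with probability at least $c$, independently of the path. In that case, $A$ cannot be played in all $s+1$ rounds. Hence $r\ge c/s$.

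Otherwise, every run of $s$ equal values in coordinate 1 lasts forever. On each trajectory, either this coordinate is eventually constant, or every block of $s$ rounds contains two different configurations.

The LGDS is mixing, so the ergodic theorem applies. In the first case, it gives average regret at least $c$. In the second, a fraction at least $c$ of the blocks have one configuration leading by $1/2$ throughout, so the average regret is at least $c/s$. Fatou's lemma completes the proof. ∎
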